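# A Sharp Decay Threshold for Gaussian Process Regression With Truncated Observations in Mobile Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the covariance of a Gaussian field must decay to guarantee that a mobile sensor network can discard old or distant observations, whatever its trajectories. The network takes a bounded number of measurements with independent Gaussian noise per time step or, more generally, per cell of a $d$-dimensional grid. Under a regularity condition on the decay bound $\psi$, the worst-case loss in prediction error variance vanishes with the truncation size if and only if $\int^\infty (t^{d+2}\psi(t))^{-1/2}dt=\infty$. The same integral gives necessary and sufficient truncation sizes. The critical decay is $t^{-d}\log^2t$, and the exponent 2 remains sharp for separable covariances and a single agent that uses two sites. We also construct a positive, strictly decreasing, polynomially decaying temporal correlation for which the worst-case loss stays bounded away from zero for all truncation sizes.**

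***Index Terms*—Gaussian processes, long-range dependence, mobile sensor networks, truncated observations.**

## I. Introduction

Robots that monitor an environmental field over a long period collect more measurements than they can store. Gaussian process regression uses all of them, so an agent with fixed memory has to discard something. In this paper, we ask when it can safely discard everything that is old or far away.

Xu, Choi, and Oh [1] proposed this truncation for mobile sensor networks and built navigation strategies on it. Their error bound [1, Th. 3.4] assumes that retained and discarded observations are weakly correlated, and its truncation radius grows with the number of discarded observations. Kalman filtering avoids truncation when the sampling sites lie in a fixed finite set and the covariance is separable with a rational temporal spectrum [2]. The screening of distant observations by nearby ones has been analyzed under spectral or ellipticity assumptions [3], [4]. Statistical guarantees for nearest-neighbor and banded approximations appear in [5] and [6]. Prediction from a finite past under long memory is treated in [7] for a stationary series, which corresponds to a static sensor.

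The closest results for arbitrary sampling patterns are those on the decay of inverse matrices [8]–[10]. They justify truncation when the covariance has a summable bound, such as $t^{-\alpha}$ with $\alpha>d$. Beyond summability, the covariance matrices need not be uniformly bounded, and these results do not apply.

Two questions motivate our study. First, a footnote in [1] suggests that any correlation function that decays with distance can be used. An agent with fixed memory needs this in a uniform sense: one truncation size must serve all trajectories and all mission lengths. Which decay rates give such a guarantee? Second, how must the truncation size grow as agents are added or sensors improve?

We answer both questions for regular decay bounds and a bounded number of noisy measurements per time step or cell. Theorem 3.1 bounds the worst-case loss from both sides by one integral and gives a necessary and sufficient condition. The boundary lies at $t^{-d}\log^2t$, strictly beyond summability. Theorem 4.1 shows that the exponent 2 is also sharp for separable covariances, the form used in [1]. Theorem 4.2 shows that monotone decay alone gives no guarantee.

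Our upper bounds use the exponential weights of Combes and Thomas [11] and Agmon [12]. The integral test is analogous to self-adjointness criteria for Jacobi matrices and weighted graphs [13], [14]. Information that survives at infinite distance is known in nonlinear filtering [15] and, as a failure of hereditary completeness, in harmonic analysis [16].

Section II introduces the model, and Section III gives the error bounds and truncation sizes. Section IV treats separable covariances. Proofs are in the appendices.

We write $|x|$ for the maximum norm of $x\in\mathbb R^d$ and $\|\cdot\|$ for the Euclidean or induced norm. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Preliminaries

### A. Gaussian Processes

Let $\mathcal Q\subset\mathbb R^2$ be compact with nonempty interior. We consider a zero-mean Gaussian process $z(\mathbf s,x)$ with $\mathbf s\in\mathcal Q$ and $x\in\mathbb Z^d$. Truncation acts on $x$, which we call the *cell*. For temporal truncation, $d=1$ and $x$ counts sampling periods backward from the target time. For truncation by communication range, $d=2$, $x$ labels a square of the plane, and $\mathbf s$ is the position inside it.

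*Definition 2.1:* A function $\psi:[1,\infty)\to(0,1]$ with $\psi(1)=1$ is a *regular decay bound* if $t^{3d/4}\psi(t)$ is nonincreasing and $t^{\alpha_0}\psi(t)$ is nondecreasing for some $\alpha_0<d+2$. The class $\mathcal F(\psi)$ consists of the processes that are stationary in $x$, are mean-square continuous in $\mathbf s$, have variance at most one, and satisfy

$$|\mathrm{Cov}(z(\mathbf s,x),z(\mathbf s',x'))|\le\psi(|x-x'|),\qquad x\ne x'.$$

Examples are $t^{-\alpha}$ with $3d/4\le\alpha<d+2$, and

$$\psi_\beta(t)=t^{-d}\Big(1+\frac{\log t}{4\beta+4}\Big)^{\beta},\qquad\beta\ge0.$$

### B. Mobile Sensor Networks

A *design* is a finite, nonrandom list of points $(\mathbf s_i,x_i)$ with at most $N$ points in each cell. For $d=1$, this includes all trajectories of $N$ agents. In particular, it includes those generated in [1], which do not depend on the measured values. The measurements are

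$$y_i=z(\mathbf s_i,x_i)+w_i,$$

where the $w_i\sim\mathcal N(0,1/\gamma)$ are independent of each other and of $z$. We set $\Gamma=N\gamma$.

## III. Worst-Case Loss From Truncated Observations

### A. Gaussian Process Regression

The target is $z_*=z(\mathbf s_*,0)$. Let $\hat z_*$ and $v$ be its conditional mean and variance given all measurements. Let $\hat z_*'$ and $v_\eta$ be the same quantities given only the measurements with $|x_i|<\eta$. The loss from truncation is

$$v_\eta-v=\mathbb E(\hat z_*-\hat z_*')^2\in[0,1].$$

We denote by $\mathcal L(\eta)$ its supremum over $\mathcal F(\psi)$, all designs, and all $\mathbf s_*$.

### B. Error Bounds

Define

$$D(\eta)=\frac1{\sqrt\Gamma}\int_1^\eta\frac{dt}{\sqrt{t^{d+2}\psi(t)}}.\tag{1}$$

*Theorem 3.1:* Let $\psi$ be a regular decay bound, $\Gamma\ge1$, and $\eta\ge2$. Then

$$e^{-CD(\eta)}\le\mathcal L(\eta)\le C\,D(\eta)^{-2}.\tag{2}$$

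If $\psi(t)\ge t^{-d}$ for all $t$, then

$$e^{-CD(\eta)}\le\mathcal L(\eta)\le6e^{-cD(\eta)}.\tag{3}$$

The constants depend only on $d$ and $\alpha_0$. The upper bounds do not require stationarity.

*Proof:* See Appendices A and B. ∎

*Corollary 3.2:* Under the assumptions of Theorem 3.1, $\mathcal L(\eta)\to0$ as $\eta\to\infty$ if and only if

$$\int_1^\infty\frac{dt}{\sqrt{t^{d+2}\psi(t)}}=\infty.\tag{4}$$

If the integral is finite, then $\inf_\eta\mathcal L(\eta)\ge1-O(\Gamma^{-1/2})$. For $\psi_\beta$, condition (4) holds exactly when $\beta\le2$.

*Proof:* Let $\eta\to\infty$ in (2) and use $e^{-u}\ge1-u$. ∎

*Remark 3.3:* On their own, the discarded measurements reduce the variance of $z_*$ by at most $\Gamma\sum_{|x|\ge\eta}\psi(|x|)^2$. This tends to zero for every regular $\psi$. Nevertheless, when (4) fails and $\Gamma$ is large, discarding them can cost almost the whole prior variance. In our examples, each group of measurements is masked by a part of the field that only an older group reveals. Removing the oldest group leaves all the others masked.

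*Remark 3.4:* Motion is essential to this effect. For static agents in a temporally stationary field, $v_\eta$ decreases to the variance given the infinite past. The loss then tends to zero with no decay assumption.

### C. Selecting a Truncation Size

Fix $\epsilon\in(0,1)$, and let $\eta_\epsilon$ be the least $\eta\ge2$ with $\mathcal L(\eta)\le\epsilon$. By (2), the condition $D(\eta)\ge C^{-1}\log(1/\epsilon)$ is necessary and $D(\eta)\ge(C/\epsilon)^{1/2}$ is sufficient. Evaluating (1) gives Table I.

**TABLE I. Necessary and sufficient truncation size for fixed $\epsilon$ and large $\Gamma$**

| Decay bound | Truncation size |
|---|---|
| $t^{-\alpha}$, $d<\alpha<d+2$ | $\eta_\epsilon\asymp\Gamma^{1/(\alpha-d)}$ |
| $\psi_\beta$, $0\le\beta<2$ | $\log\eta_\epsilon\asymp\Gamma^{1/(2-\beta)}$ |
| $\psi_2$ | $\log\log\eta_\epsilon\asymp\Gamma^{1/2}$ |
| $\psi_\beta$, $\beta>2$ | no finite size suffices |

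The upper bounds carry over to navigation because they hold for every design. Let $J$ and $J_\eta$ be the averages of $v$ and $v_\eta$ over a set of target points. Then $J\le J_\eta\le J+\mathcal L(\eta)$ for every plan. Under any motion constraints, a global minimizer of $J_\eta$ is therefore within $\mathcal L(\eta)$ of the best plan with unlimited memory.

## IV. Separable Covariance Functions

The processes behind the lower bound in (2) are not separable. We now restrict attention to covariances $\mathcal K_s(\mathbf s,\mathbf s')\mathcal K(x-x')$, where both factors are correlation functions.

We call $\mathcal K$ *truncatable* if, for all $\mathcal K_s$, $N$, and $\gamma$, the loss tends to zero as $\eta\to\infty$, uniformly over designs and targets.

We say that $\mathcal K$ *fails on two sites* if the following holds for every $\gamma>0$, every $\mathcal K_s$, and every pair with $|\mathcal K_s(\mathbf s_1,\mathbf s_2)|<1$. There is $c_0>0$ such that, for each $\eta$, some design with $N=1$ that uses only $\mathbf s_1$ and $\mathbf s_2$ has $v_\eta-v\ge c_0$ at $\mathbf s_*=\mathbf s_1$.

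### A. Sharpness of the Threshold

*Theorem 4.1:* Let $d\ge1$.

(a) Every correlation function with $\mathcal K(x)=O(|x|^{-d}\log^2|x|)$ is truncatable.

(b) For every $\beta>2$, there is a continuous correlation function on $\mathbb R^d$ with $\mathcal K(x)=O(|x|^{-d}\log^\beta|x|)$ that fails on two sites.

*Proof:* For (a), divide the field and the measurements by a large constant. The covariance is then bounded by $\psi_2$ and $\Gamma\ge1$, so the upper bound in (2) applies. For (b), see Appendix C. ∎

*Theorem 4.2:* For every $d\ge1$, there is a continuous correlation function on $\mathbb R^d$ that is positive, is strictly decreasing along every ray from the origin, is $O(|x|^{-d/10})$, and fails on two sites.

*Proof:* See Appendix C. ∎

For $d=1$, the designs in both theorems come from one agent that measures at every time step and switches between two sites. The target time follows the last measurement by a number of steps that is bounded independently of $\eta$. With a squared exponential $\mathcal K_s$, the sites can be arbitrarily close, so no speed limit prevents the failure.

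### B. Long-Memory Correlations That Can Be Truncated

The threshold concerns guarantees based on the decay rate alone. Slower decay is allowed if the spectrum is regular.

*Proposition 4.3:* Let $d=1$, and let $\mathcal K$ have spectral density $S$ on the circle. Suppose that $w=1+S$ satisfies the Muckenhoupt condition

$$\sup_{\text{arcs }I}\frac1{|I|^2}\int_Iw\int_I\frac1w<\infty.$$

Then $\mathcal K$ is truncatable.

*Proof:* See Appendix D. ∎

The condition holds when $1+S(\omega)\asymp|\omega|^{-b}$ on $[-\pi,\pi]$ with $0\le b<1$, as for fractional Gaussian noise.

## V. Conclusion

For regular decay bounds and a bounded number of noisy measurements per cell, the integral (4) decides whether truncation is valid uniformly over trajectories. For separable covariances, we have shown that the logarithmic exponent 2 is sharp. We have not shown that the full integral test is necessary in that class, and we have not estimated $c_0$. Our lower bounds concern worst-case trajectories, which need not be those chosen by a variance-minimizing strategy. The critical decay rate among monotone correlations also remains to be found.

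## Appendix A
## Proof of the Upper Bounds in Theorem 3.1

Give the target the index $0$, with $x_0=0$, and let $\mathbf A$ be the covariance matrix of $(z_*,y_1,y_2,\dots)$. Let $\mu$ be the coefficient vector of the residual $z_*-\hat z_*$. Then $\mu_0=1$ and $\mathbf A\mu=v\mathbf e_0$, where $\mathbf e_0$ is the coordinate vector of the target.

*Lemma A.1:* Let $\theta:\mathbb Z^d\to\mathbb R$ satisfy $\theta(0)=0$ and $\theta(x)=\Theta>0$ for $|x|\ge\eta$. Let $\mathbf B$ have zero diagonal and off-diagonal entries

$$B(x,x')=\psi(|x-x'|)\big[\cosh(\theta(x)-\theta(x'))-1\big].$$

If $\Gamma\|\mathbf B\|\le1/4$, then $v_\eta-v\le8\Gamma\|\mathbf B\|/(e^\Theta-1)^2$.

*Proof:* Put $\theta_i=\theta(x_i)$, $u_i=e^{\theta_i}\mu_i$, and $E=u^T\mathbf Au$. By symmetry of $\mathbf A$,

$$\sum_{i,j}A_{ij}\cosh(\theta_i-\theta_j)u_iu_j=\sum_{i,j}A_{ij}e^{2\theta_i}\mu_i\mu_j=v.$$

The noise gives $E\ge\gamma^{-1}\sum_{i\ge1}u_i^2$. Each cell holds at most $N$ measurements, so

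$$E-v\le\|\mathbf B\|\sum_x\Big(\sum_{i:x_i=x}|u_i|\Big)^2\le\|\mathbf B\|(2+2\Gamma E)\le2\Gamma\|\mathbf B\|(1+E).$$

Since $v\le1$, we get $E\le3$, and then $E-v\le8\Gamma\|\mathbf B\|$.

The vector $\mu'=\mu-(u-\mu)/(e^\Theta-1)$ has $\mu_0'=1$ and vanishes where $|x_i|\ge\eta$. It is therefore the residual of a truncated linear predictor. Since $(u-\mu)^T\mathbf A\mu=0$, its variance is $v+(E-v)/(e^\Theta-1)^2$. ∎

Let $h(t)=t^d\psi(t)$, $I(t)=\sqrt\Gamma D(t)$, and $[x]=\max(|x|,1)$. For $x\ne x'$, let $a\le b$ denote the numbers $[x]$ and $[x']$ in increasing order.

*Lemma A.2:* The matrix $\mathbf M$ with zero diagonal and

$$M(x,x')=\psi(|x-x'|)\,(I(b)-I(a))^2\,(b/a)^{d/16}$$

satisfies $\|\mathbf M\|\le C$.

*Proof:* By the Schur test, it suffices to bound $\sum_{x'}M(x,x')([x]/[x'])^{d/2}$ uniformly in $x$.

Suppose first that $b\le2a$. Then $|x-x'|\le3[x]$ and

$$I(b)-I(a)\le\frac{C|x-x'|}{[x]\sqrt{h([x])}}.$$

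Because $\alpha_0<d+2$, we have $\sum_{0<|u|\le3t}|u|^2\psi(|u|)\le Ct^2h(t)$. These pairs therefore contribute at most $C$.

Now suppose that $b>2a$. Then $|x-x'|\ge b/2$, so $\psi(|x-x'|)\le C\psi(b)$. For $t\le b$, regularity gives $h(t)\ge h(b)(t/b)^{d/4}$. Hence $I(b)-I(a)\le C(b/a)^{d/8}h(b)^{-1/2}$ and

$$M(x,x')\le Cb^{-d}(b/a)^{5d/16}.$$

The points $x'$ with $2^k<b/a\le2^{k+1}$ contribute at most $C2^{-3dk/16}$, whether $[x']=a$ or $[x']=b$. Summing over $k$ completes the proof. ∎

Take $\theta(x)=\kappa D(\min([x],\eta))$. Then $\Delta=|\theta(x)-\theta(x')|$ satisfies $\Delta\le\kappa(I(b)-I(a))/\sqrt\Gamma$, and $\cosh\Delta-1\le\Delta^2e^\Delta/2$.

For (2), choose $\kappa=1/D(\eta)$. Then $\Delta\le1$ and $\Theta=1$, and Lemma A.2 gives $\Gamma\|\mathbf B\|\le C/D(\eta)^2$. If this bound is at most $1/4$, apply Lemma A.1. Otherwise, use $\mathcal L\le1$.

For (3), $\Gamma h\ge1$ gives $\Delta\le\kappa\log(b/a)$. For a small constant $\kappa\le d/16$, Lemma A.2 gives $\Gamma\|\mathbf B\|\le C\kappa^2\le1/4$. With $\Theta=\kappa D(\eta)$, we obtain

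$$\mathcal L(\eta)\le\min\{1,2(e^\Theta-1)^{-2}\}\le6e^{-2\Theta}.\qquad∎$$

## Appendix B
## Proof of the Lower Bound in Theorem 3.1

*1) A chain of masked measurements.* Let $J$ be the least integer with $2^J\ge\eta$. For $0\le j\le J$, put

$$\mathcal B_j=[2^j,2^{j+1})^d\cap\mathbb Z^d,\qquad\varepsilon_j=(\Gamma h(2^j))^{-1/2},\qquad g_j^2=\varepsilon_j\psi(2^j)/C_0,$$

where $C_0\ge1$ is a large constant. Take independent $V_0\sim\mathcal N(0,1)$ and $V_j\sim\mathcal N(0,1/\varepsilon_j)$ for $1\le j\le J$. Define $Y(0)=V_0$ and

$$Y(x)=\begin{cases}g_j(V_j-V_{j+1}),&x\in\mathcal B_j,\ j<J,\\ g_JV_J,&x\in\mathcal B_J.\end{cases}$$

Consecutive $\varepsilon_j$ are comparable and $\varepsilon_0\le1$, so $\mathrm{Var}\,Y(x)\le C\psi(2^j)/C_0$ on $\mathcal B_j$. Nonadjacent blocks are independent, and points of $\mathcal B_j\cup\mathcal B_{j+1}$ are within distance $2^{j+2}$ of each other. The variable $Y(0)$ is correlated only with the single point of $\mathcal B_0$, with covariance $g_0\le1$. For large $C_0$, all variances are therefore at most one, and $|\mathrm{Cov}(Y(x),Y(x'))|\le\psi(|x-x'|)$ for $x\ne x'$.

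*2) Embedding in a stationary field.* For each of these finitely many $x$, choose a distinct site $\mathbf s_x$. Choose continuous functions $\chi_x:\mathcal Q\to[0,1]$ with disjoint supports and $\chi_x(\mathbf s_x)=1$. With independent copies $Y^{(n)}$, $n\in\mathbb Z^d$, set

$$z(\mathbf s,u)=\sum_x\chi_x(\mathbf s)\,Y^{(u-x)}(x).$$

This field is stationary in $u$. Two of its terms are correlated only if $u-u'=x-x'$, so $z\in\mathcal F(\psi)$. Moreover, $z(\mathbf s_x,x)=Y^{(0)}(x)$.

Take $N$ measurements at $(\mathbf s_x,x)$ for every $x\ne0$, and let $\mathbf s_*=\mathbf s_0$. Block $j<J$ is equivalent to one measurement of $V_j-V_{j+1}$, and block $J$ to one of $V_J$. The noise variances are

$$r_j=(\Gamma2^{jd}g_j^2)^{-1}=C_0\varepsilon_j.$$

By regularity of $\psi$, we have $\Sigma:=\sum_{j\le J}r_j\le CD(\eta)$.

*3) The loss.* Condition on blocks $0,\dots,J-1$, which contain all retained measurements. The conditional precision form of $(V_0,\dots,V_J)$ is

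$$V_0^2+\sum_{j\ge1}\varepsilon_jV_j^2+\sum_{j<J}(V_j-V_{j+1})^2/r_j.$$

Let $U_j$ be the conditional covariance of $V_0$ and $V_j$. Put $i_j=(U_j-U_{j+1})/r_j$ for $j<J$ and $i_J=0$. Then

$$U_0+i_0=1,\qquad i_{j-1}=i_j+\varepsilon_jU_j\quad(1\le j\le J).$$

By backward induction, all these numbers are nonnegative multiples of $U_J$. Hence $U_J>0$ and

$$U_{j-1}+i_{j-1}\le(1+r_{j-1})(1+\varepsilon_j)(U_j+i_j).$$

It follows that $U_J\ge e^{-2\Sigma}$. Summing the measured differences shows that the conditional variance of $V_J$ is at most $1+\sum_{j<J}r_j$. Block $J$ therefore reduces the variance of $V_0$ by at least $U_J^2/(1+\Sigma)\ge e^{-5\Sigma}$. ∎

## Appendix C
## Proof of Theorems 4.1(b) and 4.2

We build a similar chain inside one stationary process $X$. The notation is local to this appendix.

### A. Scales and Averaging

For Theorem 4.1(b), take $p=2$, and choose $\nu\in(1,2]$ and $\delta\in(0,1/(2d)]$ with $2\nu+10d\delta\le\beta$. For Theorem 4.2, take $p=18$, $\nu=2$, and $\delta=1/(2d)$.

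We will fix a large integer $r>d$ and then a large $j_0$. Constants $C$ may depend on $d,\nu,\delta,r$, but not on $j_0$ or on any level index. For levels $j\ge j_0$, set

$$K_j=\lceil j^\delta\rceil,\qquad g_j=K_j^d-1,\qquad G_j=\prod_{i=j_0}^jg_i,\qquad G_{j_0-1}=1,$$

$$\tau_j=(j^\nu G_{j-1}^p)^{1/d},\qquad q_j=K_j\tau_j,\qquad t_j=K_j^2\tau_{j+1}/40,\qquad L_j=K_jt_j.$$

Both $K_{j+1}/K_j$ and $\tau_{j+1}/(K_j^p\tau_j)$ tend to one. For large $j_0$, we therefore have $g_j\ge2$, $K_j\le\tau_j\le\tau_{j+1}\le t_j$, and

$$\frac{q_j}{\tau_{j+1}},\ \frac{q_{j+1}}{t_j},\ \frac{t_j}{L_j}\le\frac C{K_j},\qquad2t_j\le\frac{\tau_{j+2}}8,\qquad24t_j\le L_j\le\frac{t_{j+1}}2.\tag{5}$$

A smooth function $\Phi$ has *size $A$ at scale $s$* if its derivatives of each order $k\le r$ are bounded by $CAs^{-k}$. If $\Phi$ is also supported in a cube of side $\ell$, integration by parts gives $|\hat\Phi(\xi)|\le CA\ell^d(s|\xi|)^{-r}$. Let $\pi$ be smooth and $q$-periodic in each coordinate, with mean $\langle\pi\rangle$. Poisson summation and the Fourier series of $\pi$ then give

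$$\Big|\sum_{x\in\mathbb Z^d}\Phi(x)-\int\Phi\Big|\le CA\ell^ds^{-r},\tag{6}$$

$$\Big|\int\pi\Phi-\langle\pi\rangle\int\Phi\Big|\le C\sup|\pi|\,A\ell^d(q/s)^r.\tag{7}$$

Fix $W\in C_c^\infty((1,2)^d)$ with $\int WP=P(0)$ for all polynomials $P$ of degree less than $r$. A nonnegative bump function times a suitable polynomial has this property, because the moment matrix of the bump is positive definite. Put $W_j(x)=t_j^{-d}W(x/t_j)$.

Suppose that $\pi$ is $q_j$-periodic of size $1$ at scale $\tau_j$, that $\pi'$ is $q_{j+1}$-periodic of size $K_j^d$ at scale $\tau_{j+1}$, and that $\Phi$ has size $A$ at scale $t_j$. Applying (6) once and (7) twice, we obtain

$$\sum_{x\in\mathbb Z^d}(W_j\pi\pi'\Phi)(x)=\langle\pi\rangle\langle\pi'\rangle\int W_j\Phi+O(AK_j^{d-r}).\tag{8}$$

### B. The Process

Let $\Psi:\mathbb R^d\to[0,1]$ be smooth, equal to one for $|x|\le1/8$, and zero for $|x|\ge1/4$. Let $\chi\ge0$ be smooth and supported in $|x|<1/16$, with $\int\chi=1$. With $\mathbf c=(1/2,\dots,1/2)$ and sums over $n\in\mathbb Z^d$, define

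$$\begin{aligned}
F_j(\tau_jx)&=\sum_{n\in K_j\mathbb Z^d}\Psi(x-n-\mathbf c)-\frac1{g_j}\sum_{n\notin K_j\mathbb Z^d}\Psi(x-n-\mathbf c),\\
u_j^+(\tau_jx)&=K_j^d\sum_{n\in K_j\mathbb Z^d}\chi(x-n-\mathbf c),\\
u_j^-(\tau_jx)&=\frac{K_j^d}{g_j}\sum_{n\notin K_j\mathbb Z^d}\chi(x-n-\mathbf c),\\
u_j^0(\tau_jx)&=\sum_n\chi(x-n).
\end{aligned}$$

These functions are $q_j$-periodic, and the last three have mean one. The translates of $F_j$ by $\tau_j\{0,\dots,K_j-1\}^d$ sum to zero, whereas $u_j^0$ and $u_j^++g_ju_j^-$ are $\tau_j$-periodic. Writing $F_j^y=F_j(\cdot+y)$, we conclude that for every $y$,

$$\langle F_j^y\rangle=\langle u_j^0F_j^y\rangle=\langle(u_j^++g_ju_j^-)F_j^y\rangle=0.\tag{9}$$

At level $j$, we use the filter

$$f_j(x)=a_jF_j(x)\Psi(x/L_j),\qquad a_j^2=j^\nu G_{j-1}^{-2}\tau_j^{-d}.$$

When $p=18$, we use a second filter to enforce monotonicity. Let $\phi$ be a smooth, radial, radially nonincreasing probability density supported in the Euclidean unit ball. Write $\phi_{(\lambda)}=\lambda^{-d}\phi(\cdot/\lambda)$, and likewise for other functions. Set

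$$\lambda_j=K_jL_j,\qquad\ell_j=\tau_{j+2}/K_j,\qquad\kappa_j=a_j^2L_j^d\tau_j^{-2},\qquad b_j^2=K_j\kappa_j\lambda_j^{d+2},$$

$$\zeta_j=b_j\big(\phi_{(\lambda_j)}-\phi_{(\lambda_j)}*W_{(\ell_j)}\big).$$

Here $\lambda_j/\ell_j\le CK_j^{5-p}$. The filter $\zeta_j$ integrates every polynomial of degree less than $r$ to zero.

The lengths above, at levels $j$ and $j+1$, differ from each other by bounded powers of $K_j\le j$. Hence there is an exponent $m$, depending only on $d$, with the following properties. We have $t_{j+1}^d\le Cj^mG_j^p$. The filters $f_j$ and $\zeta_j$ are supported in $|x|\le t_{j+1}/2$ and have size

$$A_j=j^mG_j^{-1}t_{j+1}^{-d/2}$$

at scales $\tau_j$ and $\lambda_j$, respectively. We now fix $r$ with $\delta(r-d)\ge2m+1$.

Let

$$X(x)=\sum_\varphi\int\varphi(x+y)\,\xi_\varphi(dy),$$

where $\varphi$ runs over all filters and the $\xi_\varphi$ are independent white noises. Level $j$ has variance at most $Cj^{2m}G_j^{-2}$, which is summable. Thus $X$ is stationary with a continuous covariance $k$. We take $\mathcal K=k/k(0)$.

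### C. Decay and Monotonicity

Let $k_j$ be the covariance contributed by $f_j$. It vanishes for $|x|\ge L_j$ and is bounded by $a_j^2L_j^d$.

For $p=2$, we have $a_j^2=j^{2\nu}\tau_j^{-2d}$ and $L_j\le CK_j^5\tau_j$. Hence $|k_j|\le Cj^\beta L_j^{-d}$. Since $L_{j+1}\ge2L_j$, summing over the levels with $L_j>|x|$ gives $k(x)=O(|x|^{-d}\log^\beta|x|)$.

For $p=18$, the covariance of level $j$ vanishes for $|x|>t_{j+1}$ and is at most $Cj^{3m}t_{j+1}^{-d/9}$. This gives $k(x)=O(|x|^{-d/10})$.

To prove monotonicity, write the covariance contributed by $\zeta_j$ as $b_j^2[(\phi*\phi)_{(\lambda_j)}+E_j]$. The function $E_j$ is even and supported in $|x|\le4\ell_j$. Its second derivatives are at most $C\ell_j^{-d-2}$, since each of its terms contains a convolution with $W_{(\ell_j)}$ or its reflection. Regroup $k=\sum_jT_j$, where

$$T_j=b_j^2(\phi*\phi)_{(\lambda_j)}+k_j+b_{j-1}^2E_{j-1}$$

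and the last term is absent for $j=j_0$.

The last two terms are even and vanish for $|x|\ge L_j$. Their second derivatives are at most $C\kappa_j$. For $k_j$, this follows from the definition of $\kappa_j$. For the last term, $\kappa_{j-1}/\kappa_j\le CK_j^{2d+2p}$ gives

$$b_{j-1}^2\ell_{j-1}^{-d-2}\le C\kappa_jK_j^{1+2d+2p+(5-p)(d+2)}=C\kappa_jK_j^{11-11d}\le C\kappa_j.$$

The function $\phi*\phi$ is radially nonincreasing and has a negative definite Hessian at the origin. For large $j_0$ and $0<|x|\le L_j=\lambda_j/K_j$, it follows that

$$-x\cdot\nabla T_j(x)\ge(cK_j-C)\kappa_j|x|^2>0.$$

For $|x|>L_j$, the left-hand side is nonnegative. Since $L_j\to\infty$, the sum $k$ is strictly decreasing along rays. It tends to zero, so it is positive.

### D. Prediction With Distant Observations

Define the weights

$$\mu_j=G_jW_j\,\big(u_j^-u_{j+1}^+-u_j^0u_{j+1}^0\big),$$

and let $\Lambda_j\subset[t_j,2t_j]^d$ be the set of integer points where $\mu_j\ne0$. Given $j_0\le n<J$, modify the two end weights to

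$$\tilde\mu_n=G_nW_n(u_{n+1}^+-u_{n+1}^0),\qquad\tilde\mu_J=G_JW_J(u_J^--u_J^0).$$

Put $\tilde\mu_j=\mu_j$ for $n<j<J$ and $\omega=\sum_{j=n}^J\tilde\mu_j$. We write $\omega\cdot X=\sum_{x\in\mathbb Z^d}\omega(x)X(x)$.

*Lemma C.1:* We have $\mathrm{Var}(\omega\cdot X)+\sum_x\omega(x)^2\le C$, uniformly in $n$ and $J$.

*Proof:* The weight $\tilde\mu_i$ has size $K_i^dG_it_i^{-d}$ at scale $\tau_i$, and

$$K_i^{2d}G_i^2t_i^{-d}\le Ci^{-\nu}G_i^{2-p}.\tag{10}$$

The supports are disjoint and $\nu>1$, so $\sum_x\omega(x)^2\le C$.

For a filter $\varphi$ of level $j$, put $R_i(y)=\sum_x\tilde\mu_i(x)\varphi(x+y)$. This filter contributes $\|\sum_iR_i\|_{L^2}^2$ to the variance. We show that this is at most $C/j^2$.

*Case $i\le j$.* Suppose that $\varphi=\zeta_j$, or that $\varphi=f_j$ and $i\le j-2$. Then $\varphi$ has size $A_j$ at scale $t_i$, and (8) applies with $\Phi=\varphi(\cdot+y)$. The main terms from the two products in $\tilde\mu_i$ cancel, because every periodic factor has mean one.

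Suppose instead that $\varphi=f_j$ and $i\in\{j-1,j\}$. In (8), absorb $F_j^y$ into $\pi'$ if $i=j-1$ and into $\pi$ if $i=j$. Taylor's formula gives

$$\int W_i(x)\Psi((x+y)/L_j)\,dx=\Psi(y/L_j)+O(K_j^{-r}).$$

For $n<j\le J$, the main terms of $R_{j-1}$ and $R_j$ are therefore

$$a_jG_{j-1}\langle u_j^+F_j^y\rangle\Psi(y/L_j)\quad\text{and}\quad a_jG_j\langle u_j^-F_j^y\rangle\Psi(y/L_j).$$

They cancel by (9), since $G_j=g_jG_{j-1}$. For $j=n$ or $j=J+1$, only one such term occurs. It is a multiple of $\langle F_j^y\rangle=0$, by the choice of end weights.

Each remaining error is $O(G_iA_jK_i^{d-r})$ and vanishes for $|y|>t_{j+1}$. Since $G_i/G_j\le2^{i-j}$,

$$\Big\|\sum_{i\le j}R_i\Big\|_{L^2}\le Cj^m\sum_{i\le j}2^{i-j}i^{-2m-1}\le C/j.$$

*Case $i>j$.* We claim that

$$|R_i(y)|\le CK_j^{-r}A_jt_{j+1}^d\cdot K_i^dG_it_i^{-d}.\tag{11}$$

By (6), we may replace the sum by an integral. For $\varphi=f_j$, apply (7) with $\pi=F_j^y$, which has mean zero, and $s=\tau_{j+1}$.

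For $\varphi=\zeta_j$ and $i\ge j+2$, expand $\tilde\mu_i$ by Taylor's formula on the support of $\zeta_j(\cdot+y)$. The polynomial part integrates to zero, and the remainder gains the factor $(\ell_j/\tau_{j+2})^r=K_j^{-r}$. For $i=j+1$, first use (7) with $s=\lambda_j$ to replace $u_{j+1}^-$ and $u_{j+1}^0$ by their means. What remains of the weight is smooth at scale $\tau_{j+2}$, so the same expansion applies. This proves (11).

These $R_i$ are supported in the disjoint sets $t_i/2\le|y|\le3t_i$. By (10) and (11),

$$\Big\|\sum_{i>j}R_i\Big\|_{L^2}^2\le CK_j^{-2r}A_j^2t_{j+1}^{2d}G_j^{2-p}\le CK_j^{-2r}j^{3m}\le C/j^2.\qquad∎$$

### E. Prediction Without Distant Observations

*Lemma C.2:* The conditional variance $V_n$ of $\tilde\mu_n\cdot X$, given the values of $X$ on $\bigcup_{j>n}\Lambda_j$, tends to infinity with $n$.

*Proof:* Let

$$\Xi=\sum_{j>n}\frac1{a_jG_{j-1}}\int\chi_{(\tau_j)}(y)\,\xi_{f_j}(dy).$$

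Then $\mathrm{Var}\,\Xi=\|\chi\|_{L^2}^2\sum_{j>n}j^{-\nu}\to0$, and

$$\mathrm{Cov}(X(x),\Xi)=\sum_{j>n}\frac{H_j(x)}{G_{j-1}},\qquad H_j(x)=\frac1{a_j}\int f_j(x+y)\chi_{(\tau_j)}(y)\,dy.\tag{12}$$

For $|x|\le2t_j$, the function $H_j$ equals $1$, $-1/g_j$, and $0$ on the supports of $u_j^+$, $u_j^-$, and $u_j^0$, respectively. It also vanishes for $|x|\le\tau_j/8$ and for $|x|\ge L_j$.

Let $x\in\Lambda_j$ with $j>n$. By (5), only the terms $j$ and $j+1$ in (12) can be nonzero. If $u_j^-(x)u_{j+1}^+(x)\ne0$, their sum is $-1/(g_jG_{j-1})+1/G_j=0$. If $u_j^0(x)u_{j+1}^0(x)\ne0$, both vanish. Thus $\Xi$ is independent of the conditioning variables.

On the support of $\tilde\mu_n$, only the term $n+1$ can be nonzero. By (8),

$$\mathrm{Cov}(\tilde\mu_n\cdot X,\Xi)=\sum_xW_n(x)u_{n+1}^+(x)\to1.$$

The Cauchy–Schwarz inequality gives $V_n\ge(1-o(1))/\mathrm{Var}\,\Xi$. ∎

### F. The Two-Site Design

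Let $\rho=\mathcal K_s(\mathbf s_1,\mathbf s_2)$. We can write

$$z(\mathbf s_1,\cdot)=\rho\,z(\mathbf s_2,\cdot)+\sqrt{1-\rho^2}\,X',$$

where $X'$ has covariance $\mathcal K$ and is independent of $z(\mathbf s_2,\cdot)$.

Given $n$ and $\eta$, put $T=\eta+2t_n$ and choose $J>n$ with $t_J\ge T$. Take one measurement in each cell $x\in\mathbb Z_{\ge0}^d$ with $2t_n<|x|\le2t_J$. Use the site $\mathbf s_1$ if $x\in\bigcup_{j>n}\Lambda_j$ or $|x|\ge T$, and use $\mathbf s_2$ otherwise. Let $\mathbf y$ contain all these measurements, and let $\mathbf y'$ contain those with $|x|<T$.

For $Y=\tilde\mu_n\cdot z(\mathbf s_1,\cdot)$, Lemma C.2 gives

$$\mathrm{Var}(Y\mid\mathbf y')\ge(1-\rho^2)V_n/k(0).$$

Every cell in the support of $\omega-\tilde\mu_n$ is measured at $\mathbf s_1$. Predicting $Y$ with the weights $\tilde\mu_n-\omega$ and applying Lemma C.1 gives

$$\mathrm{Var}(Y\mid\mathbf y)\le C/k(0)+C/\gamma.$$

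Fix $n$, independently of $\eta$, so that the first bound exceeds the second by at least one. Then $\mathbb E[Y|\mathbf y]-\mathbb E[Y|\mathbf y']$ has variance at least one. By linearity and the triangle inequality, some $x_*$ in the support of $\tilde\mu_n$ satisfies

$$\mathrm{Var}(z(\mathbf s_1,x_*)\mid\mathbf y')-\mathrm{Var}(z(\mathbf s_1,x_*)\mid\mathbf y)\ge c_0:=\Big(\sum_x|\tilde\mu_n(x)|\Big)^{-2}.$$

Since $|x_*|\le2t_n$, every measurement with $|x-x_*|<\eta$ belongs to $\mathbf y'$. Translating $x_*$ to the origin gives $v_\eta-v\ge c_0$. This proves both theorems. ∎

## Appendix D
## Proof of Proposition 4.3

Write $\mathcal K_s(\mathbf s,\mathbf s')=\langle\Phi(\mathbf s),\Phi(\mathbf s')\rangle$ with unit vectors in a Hilbert space. With $\mu$ as in Appendix A and $\mathbf s_0=\mathbf s_*$, put

$$m_x=\sum_{i:x_i=x}\mu_i\Phi(\mathbf s_i),\qquad M(\omega)=\sum_xm_xe^{\mathrm ix\omega}.$$

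With normalized measure on the circle, $\int\|M\|^2S\le v\le1$ and $\sum_x\|m_x\|^2\le2+2\Gamma$. Thus $\|M\|_{L^2(w)}\le C$. Here and below, $C$ does not depend on the design.

Under the Muckenhoupt condition, Fourier partial sums are uniformly bounded on $L^2(w)$ [17]. Applied to each coordinate, this bounds the tail $M_T=\sum_{|x|\ge T}m_xe^{\mathrm ix\omega}$ in $L^2(w)$. For $T\ge1$, the variable $Z_T=\sum_{|x_i|\ge T}\mu_iy_i$ therefore has variance at most $C$.

The residual is orthogonal to all measurements. For $T<T'$, this gives

$$\mathrm{Cov}(Z_T,Z_{T'})=-\langle M-M_T,M_{T'}\rangle_{L^2(w)}.$$

The noise and the constant part of $w$ contribute nothing here, because the two sets of cells are disjoint. Let $\Pi_{T'}$ be the orthogonal projection in scalar $L^2(w)$ onto the closed span of $\{e^{\mathrm ix\omega}:|x|\ge T'\}$. Then

$$|\mathrm{Cov}(Z_T,Z_{T'})|\le C\sum_{|x|<T}\|\Pi_{T'}e^{\mathrm ix\omega}\|_{L^2(w)}.$$

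Since $w\ge1$, Fourier coefficients are continuous on $L^2(w)$. These spans therefore intersect in $\{0\}$, and the bound tends to zero as $T'\to\infty$.

For each $n$, we can thus choose $T_1<\dots<T_n$, independently of the design, with all pairwise covariances at most $1/n$ in absolute value. For $\eta\ge T_n$, the predictor $\hat z_*+n^{-1}\sum_kZ_{T_k}$ uses only retained measurements. Hence

$$v_\eta-v\le\mathrm{Var}\Big(\frac1n\sum_kZ_{T_k}\Big)\le\frac Cn.\qquad∎$$
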